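# A Pigeonhole Proof of the Termination Theorem for Query-Mapping Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dershowitz, Lindenstrauss, Sagiv and Serebrenik describe the calls of a logic program by finite graphs, called query-mapping pairs, which record valid relations between the norms of arguments. They prove that the LD-tree is finite if every circular idempotent pair that arises shows a decrease in some argument. Their proof rests on the infinite Ramsey theorem. We prove the same statement by choosing a chain of calls with as few labels as possible and applying the pigeonhole principle once. The only outside result used is König's lemma. Their two criteria based on forward positive cycles follow in the same way.

## 1 Introduction

A query to a logic program terminates under Prolog's computation rule when its LD-tree is finite. One way to establish this is to label the paths from calls to their subcalls by elements of a finite set, and then examine each label separately. In [3] the labels are query-mapping pairs, and they can be composed. The strongest result proved there for these pairs (Section 5.1) says that termination follows if each circular idempotent label shows a decrease in one argument. We call this the main theorem. Its counterpart for functional programs is the size-change criterion (cf. [7]).

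The proofs in [3] and [7] use Ramsey's theorem to obtain infinitely many calls, any two of which are joined by the same label, and then read off an infinite descent. Less is known to suffice. Das [2, Appendix B] obtains such a homogeneous set for labels in a finite semigroup by induction on the size of the semigroup. Frittaion, Steila and Yokoyama [5], whose work is the closest to this note, obtain infinitely many monochromatic triangles with a common vertex and splice a descent out of them. When every label has a ranking function, not only the idempotent ones, Dickson's lemma is enough (cf. [4, Section 7.1]).

The proof below constructs no homogeneous set, no sequence of triangles and no infinite descent. It sorts the calls in a chain by two things at once: the label joining them to the first call, and the size of the argument which that label decreases. There are finitely many classes, and no class can contain its own label.

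Each half of this sorting is known. Sorting by the label is the classical way to find a monochromatic triangle (cf. [9, 6]), and it is used in [5, Proposition 3.7]. Sorting by a value bounded by the first element is a standard way to prove Dickson's lemma (cf. [4, Section 3]). The contribution here is the observation that the two, done in a single step, already prove the theorem.

Section 3 contains the argument and Section 4 applies it. No lemma of [3] is assumed.

## 2 Preliminaries

Fix a finite definite program, a query, and their LD-tree. The *selected atom* of a node is the leftmost atom of its goal. When a node $M$ is resolved with a clause, the body atoms so introduced, and their instances in later goals, have *parent* $M$.

**Definition 2.1 (Offspring, Chain).** A node $N$ is a *direct offspring* of $M$ if its selected atom has parent $M$. *Offspring* is the transitive closure of this relation. If $N$ is an offspring of $M$, the path between them is a *call branch*, written $(M,N)$. A *chain* is a sequence of nodes, each an offspring of the one before.

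By transitivity, a subsequence of a chain is a chain. The following standard fact is also the starting point of [3].

**Lemma 2.2.** *An infinite LD-tree contains an infinite chain.*

*Proof.* The tree is finitely branching, so by König's lemma it has an infinite branch $G_0,G_1,\dots$. Call $G_i$ *low* if no later goal on this branch has fewer atoms. A shortest goal in any tail of the branch is low, so there are infinitely many low nodes.

Let $G_i$ be low. No atom of $G_i$ other than the first is ever selected, since it would be the leftmost atom of a shorter goal. So for $j>i$ the selected atom of $G_j$ has a parent $G_h$ with $i\le h<j$. By induction on $j$, every such $G_j$ is an offspring of $G_i$. Hence the low nodes form a chain. ∎

## 3 The pigeonhole lemma

**Definition 3.1 (Shadow).** A *shadow* is a map $\alpha$ from the call branches to a finite set $\mathcal A$. The *labels* of a chain $N_0,N_1,\dots$ are the values $\alpha(N_i,N_j)$ for $i<j$.

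**Definition 3.2 (Triangular Element, Rank).** An element $A\in\mathcal A$ is *triangular* if some chain $L,M,N$ satisfies
$$\alpha(L,M)=\alpha(M,N)=\alpha(L,N)=A .$$
A *rank* for $A$ is a function $r$ from nodes to non-negative integers such that $\alpha(M,N)=A$ implies $r(M)>r(N)$.

Ranks are the local ranking functions of termination analysis (cf. [3, 1, 8]).

**Lemma 3.3 (Pigeonhole Lemma).** *If every triangular element of a shadow has a rank, then the LD-tree is finite.*

*Proof.* Fix a rank $r_A$ for each triangular $A$, and put $r_A=0$ for every other $A$. Suppose the tree is infinite. By Lemma 2.2 there are infinite chains. Choose one, $N_0,N_1,\dots$, with the fewest distinct labels.

Give each $N_i$ with $i>0$ the signature
$$\bigl(A,\ r_A(N_i)\bigr),\qquad\text{where } A=\alpha(N_0,N_i).$$
Since $r_A(N_i)\le r_A(N_0)$, there are finitely many signatures, so infinitely many nodes share one signature $(A,n)$. These nodes form an infinite subchain, which by minimality has all the labels of the original chain. In particular $\alpha(N_i,N_j)=A$ for two of them. The chain $N_0,N_i,N_j$ shows that $A$ is triangular, and therefore
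$$n=r_A(N_i)>r_A(N_j)=n,$$
a contradiction. ∎

When labels can be composed, triangular elements have a special form.

**Definition 3.4 (Structured Shadow).** Let $\mathcal A$ carry a partial operation $*$. A shadow is *structured* if, for every chain $L,M,N$, the product $\alpha(L,M)*\alpha(M,N)$ is defined and equals $\alpha(L,N)$.

A triangular element $A$ of a structured shadow is thus *idempotent*: $A*A$ is defined and equals $A$.

## 4 Application to query-mapping pairs

We first recall the notions from [3] that are needed to state the theorem.

**Definition 4.1 (Symbolic Linear Norm).** The norm of a variable $X$ is an integer unknown, also written $X$. For other terms,
$$\|f(t_1,\dots,t_n)\|=c+\sum_i a_i\|t_i\|,$$
where $c$ and the $a_i$ are non-negative integers determined by $f/n$.

A norm is thus a linear expression, and may be an integer. The expression $\|t\theta\|$ results from $\|t\|$ on replacing each $X$ by $\|X\theta\|$. Consequently:

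> **(S)** A substitution keeps equal norms equal and leaves integer norms unchanged.

We use graphs whose vertices are argument positions, coloured black or white. They have undirected *edges*, between positions of the same colour, and directed *arcs*, between black positions. Such a graph is *true* of given atoms if:

- the arguments in black positions have integer norms;
- edges join arguments of equal norm;
- arcs lead from a larger norm to a smaller one.

By (S), a graph remains true when a substitution is applied to the atoms.

**Definition 4.2 (Query-Mapping Pair).** A *pair* $(\pi,\mu)$ consists of two graphs. The *query* $\pi$ is a graph on the positions of a predicate $p$. The *mapping* $\mu$ is a graph on the disjoint union of the positions of $p$ and those of a predicate $q$. Its restrictions to these two parts are the *domain* and the *range*. The domain includes the black positions, edges and arcs of $\pi$. The pair is *circular* if its range equals its query.

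There are finitely many pairs over the predicates of the program.

**Definition 4.3 (Correctness).** Let $(M,N)$ be a call branch, let $P$ and $Q$ be the selected atoms of $M$ and $N$, and let $\theta$ be the substitution accumulated along the branch. A pair $(\pi,\mu)$ is *correct* for $(M,N)$ if $\pi$ is true of $P$ and $\mu$ is true of $(P\theta,Q)$.

Paths in a graph follow edges in either direction and arcs forwards. To *close* a graph, blacken all positions connected by edges to a black one, and join the ends of each path: by an arc if the path contains an arc, and by an edge otherwise. Closing preserves truth.

**Definition 4.4 (Composition).** Suppose the range of $\mu_1$ equals $\pi_2$. Glue the range of $\mu_1$ to the domain of $\mu_2$, a glued position being black if either copy is. Close the result and delete the glued positions, obtaining $\mu$. Then $(\pi_1,\mu_1)*(\pi_2,\mu_2)=(\pi_1,\mu)$, provided no cycle of the glued graph contains an arc. In all other cases the product is undefined.

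In particular, an idempotent pair is circular.

### 4.1 The main theorem

The structured shadow $\alpha_{app}$ of [3] is defined as follows. Suppose $N$ is a direct offspring of $M$ through the atom $B_j$ of a clause $H\leftarrow B_1,\dots,B_n$. Three kinds of facts are recorded on the positions of $H,B_1,\dots,B_j$:

- the query with which $M$ was reached;
- norm equalities, and inequalities between black positions, that hold in all instances of the clause;
- valid facts about the solved atoms $B_1,\dots,B_{j-1}$, supplied by auxiliary analyses.

The graph is closed and restricted to $H$ and $B_j$. Only true facts are recorded, so the resulting pair is correct. Longer call branches are labelled by composition. We use nothing about $\alpha_{app}$ beyond the hypotheses of the next lemma.

**Lemma 4.5.** *Let $\alpha$ be a structured shadow into query-mapping pairs whose values are correct for the branches from nodes to their direct offspring. Then its values are correct for all call branches.*

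*Proof.* By induction it suffices to show that composition preserves correctness. Let a chain $L,M,N$ have selected atoms $P,Q,R$, and substitutions $\theta$ on $(L,M)$ and $\sigma$ on $(M,N)$. The first mapping is true of $(P\theta,Q)$, hence of $(P\theta\sigma,Q\sigma)$. The second is true of $(Q\sigma,R)$. So the glued graph is true of $(P\theta\sigma,Q\sigma,R)$, and the composite mapping is true of $(P\theta\sigma,R)$. The query is unchanged. ∎

Write $s_k(N)$ for the norm of the $k$-th argument of the selected atom of $N$, if that argument exists and has an integer norm. Otherwise put $s_k(N)=0$.

**Theorem 4.6 (Main Theorem).** *Fix a symbolic linear norm. Let $\alpha$ be $\alpha_{app}$, or any shadow as in Lemma 4.5. Suppose that every circular idempotent pair in the image of $\alpha$ has, for some $k$, an arc from position $k$ of its domain to position $k$ of its range. Then the LD-tree is finite.*

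*Proof.* A triangular pair $A$ lies in the image and is idempotent, hence circular. So it has such an arc, say at position $k$. By Lemma 3.3 it suffices to show that $s_k$ is a rank for $A$.

Let $\alpha(M,N)=A$, with $P,Q,\theta$ as in Definition 4.3. Position $k$ is black in the range, hence in the query. So the $k$-th argument of $P$ has an integer norm, which $\theta$ leaves unchanged by (S). The arc therefore says that $s_k(M)>s_k(N)$. ∎

For example, take the clause `p(s(X),Y) :- p(Y,X)` with the term-size norm, and a query that records only that both arguments are ground. A branch of odd length exchanges the two positions, and its pair is not idempotent. A branch of even length has an arc from each position to the corresponding one. So the query terminates.

### 4.2 Forward positive cycles

Two further criteria appear in [3], one for $\alpha_{app}$ and one for a shadow $\alpha_{real}$ that need not be structured. The query and mapping of $\alpha_{real}(M,N)$ record all the black positions, edges and arcs that are true of $P$ and of $(P\theta,Q)$ respectively. Its values are correct by definition.

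**Definition 4.7 (Forward Positive Cycle).** Add to the mapping of a circular pair a one-way *circular edge* from each range position to the corresponding domain position. A *forward positive cycle* is a cycle of this graph that contains an arc.

**Theorem 4.8.** *Let $\alpha$ be $\alpha_{real}$ or a shadow as in Lemma 4.5. If every circular pair in the image of $\alpha$ has a forward positive cycle, then the LD-tree is finite.*

*Proof.* Let $A$ be triangular. Then $A$ is circular. For a structured shadow this was shown above. For $\alpha_{real}$ it holds because, in a chain $L,M,N$, the range of $\alpha(L,M)$ and the query of $\alpha(M,N)$ both record everything true of the selected atom of $M$.

Take a forward positive cycle of $A$. Blackness passes along edges and arcs. It also passes along circular edges, since the range equals the query and the domain includes the query. So the whole cycle is black. It uses a circular edge, since otherwise some norm would exceed itself.

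Let $k_1,\dots,k_m$ be the positions of its circular edges in order, and put $k_{m+1}=k_1$. The mapping has a path from domain position $k_i$ to range position $k_{i+1}$ for each $i$, and one of these paths contains an arc. Each $k_i$ is black in the query. So, by correctness and (S), $\alpha(M,N)=A$ implies
$$s_{k_i}(M)\ge s_{k_{i+1}}(N)\qquad(1\le i\le m),$$
with at least one inequality strict. Hence $s_{k_1}+\dots+s_{k_m}$ is a rank for $A$, and Lemma 3.3 applies. ∎

The use of sums of arguments as local ranking functions is known (cf. [1]).

## 5 Conclusion and generalizations

All three criteria of [3] for query-mapping pairs with linear norms follow from the two paragraphs that prove Lemma 3.3. In the closest earlier proof [5], eliminating labels by the pigeonhole principle is the first of three stages (Proposition 3.7). It is followed by the recursive selection of a sequence of triangles, and then by their splicing into a descending thread (Theorem 3.3). Putting the rank into the signature makes those two stages unnecessary for termination. Dickson's lemma is not needed either, and the non-idempotent pairs require no separate argument.

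The pigeonhole step also applies to finite chains. Under the hypothesis of Lemma 3.3, consider chains on which all the functions $r_A$ are less than $b$. If such a chain has at most $n$ labels, the nodes after the first fall into at most $nb$ classes, each with at most $n-1$ labels. So it has at most $\ell_n$ nodes, where $\ell_0=1$ and $\ell_n=1+nb\,\ell_{n-1}$.

### 5.1 Ordinal ranks

Ordinal-valued norms are suggested at the end of [3]. The pigeonhole lemma extends to ordinal values with one change.

**Observation 5.1.** *Lemma 3.3 holds for ranks with ordinal values.*

*Proof.* Choose the chain as before, and take infinitely many nodes $N_i$ with the same $A=\alpha(N_0,N_i)$. In this subsequence, keep the nodes at which $r_A$ is no larger than at any later node. Infinitely many remain, since every tail has a minimum. By minimality, $\alpha(N_i,N_j)=A$ for two remaining nodes with $i<j$. Then $A$ is triangular and $r_A(N_i)>r_A(N_j)$, so $N_i$ would not have been kept. ∎

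### 5.2 Homogeneous chains

The tool that Lemma 3.3 replaces is the Basic Lemma of [3]: for any shadow of an infinite LD-tree, some infinite chain has a single label. For the program `p :- p` this is exactly Ramsey's theorem for pairs, and we claim no simplification of it. For completeness, the same minimal chain yields it by a standard argument.

Let $A$ be a label of an infinite chain with the fewest labels. Every infinite subchain contains a node $M$ such that $\alpha(M,N)=A$ for infinitely many later nodes $N$ of that subchain. Otherwise we could repeatedly keep the first remaining node and discard the finitely many joined to it by $A$, obtaining an infinite subchain without the label $A$. Choose such a node $M_1$, pass to the later nodes joined to it by $A$, choose $M_2$ among them in the same way, and continue. Then $\alpha(M_i,M_j)=A$ for all $i<j$.

None of the termination theorems above needs this infinite iteration.

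## References

1. M. Codish, V. Lagoon, P. J. Stuckey. Testing for termination with monotonicity constraints. *ICLP 2005*, 326–340.
2. A. Das. On the logical complexity of cyclic arithmetic. *Logical Methods in Computer Science* 16(1), 2020. arXiv:1807.10248.
3. N. Dershowitz, N. Lindenstrauss, Y. Sagiv, A. Serebrenik. A general framework for automatic termination analysis of logic programs. *Applicable Algebra in Engineering, Communication and Computing* 12 (2001), 117–156. arXiv:cs/0012008.
4. D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. *LICS 2011*, 269–278. arXiv:1007.2989.
5. E. Frittaion, S. Steila, K. Yokoyama. The strength of the SCT criterion. *TAMC 2017*. arXiv:1611.05176 (numbering as in the arXiv version).
6. R. E. Greenwood, A. M. Gleason. Combinatorial relations and chromatic graphs. *Canadian Journal of Mathematics* 7 (1955), 1–7.
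7. C. S. Lee, N. D. Jones, A. M. Ben-Amram. The size-change principle for program termination. *POPL 2001*, 81–92.
8. A. Podelski, A. Rybalchenko. Transition invariants. *LICS 2004*, 32–41.
9. I. Schur. Über die Kongruenz $x^m+y^m\equiv z^m \pmod p$. *Jahresbericht der Deutschen Mathematiker-Vereinigung* 25 (1916), 114–117.
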